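\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\bs}{\bar\sigma}
\DeclareMathOperator{\polar}{polar}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}

\title{Optimal Schedule-Free Spectral Optimization without Bounded Iterates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schedule-free (SF) spectral descent combines the polar update of Muon with online averaging. Its known nonconvex guarantee, due to Apte et al., is an $\widetilde O(T^{-1/4})$ rate that assumes bounded iterates, is tuned to the horizon, and does not cover the averaged sequence that the method returns. We show that weight decay at the fast iterate with coefficient $\beta/(1+(1-\beta)t)$ removes the boundedness assumption and the logarithm, and gives the minimax rate uniformly in the interpolation parameter $\beta\in[0,1]$. A horizon-free variant with a constant learning rate attains $\widetilde O(T^{-1/4})$ along the returned sequence, and $\widetilde O(T^{-2/7})$ when the Hessian is Lipschitz. A change to the method is unavoidable: for $\beta>2/3$, no constant choice of learning rate, momentum and weight decay has a vanishing worst-case gradient norm. For decay of order $1/t$, an explicit integral separates the optimal rate from failure, and distinguishes decay at the fast iterate from decay at the gradient point. For the unmodified method under its original assumptions, we remove the $\log T$ factor and bound the last returned iterate.
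\end{abstract}

\section{Introduction}

A learning-rate schedule commits a training run to a stopping time. Schedule-free methods \cite{defazio} avoid this commitment by keeping a fast sequence $Z_t$, returning its running average $X_t$, and taking gradients at $Y_t=\beta X_t+(1-\beta)Z_t$. Apte et al.\ \cite{apte} and Kim et al.\ \cite{amuse} drive the fast sequence by the polar update of Muon \cite{muon}, and report that the resulting optimizers are competitive with tuned schedules on language models.

The theory of these methods is less complete. The main theorem of \cite{apte} bounds the average nuclear norm of $\nabla f(Y_t)$ and yields the rate $O((\log T/T)^{1/4})$. It assumes that the entire fast trajectory stays in a fixed ball, which is a property of the run and cannot be checked from the loss. Every term of the bound carries a factor $1/(1-\beta)$, the parameters depend on $T$, and the returned sequence $X_t$ is not covered.

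More is known in Euclidean geometry. Ahn, Magakyan and Cutkosky \cite{ahn} obtain optimal nonconvex rates for SF-SGD with special, randomized parameters, and Brown \cite{brown} gives a horizon-free Lyapunov analysis. Chae and Kim \cite{chae} prove optimal rates at $Y_t$ for standard SF-SGD without bounded iterates, and give numerical evidence that $X_t$ can behave worse. Their potential cancels the term $\langle\nabla f(Y_t),Z_t-X_t\rangle$ against the change in $\|Z_t-X_t\|_F^2$. That cancellation needs the fast step to be linear in the gradient, which a polar step is not. We therefore ask:

\begin{center}
\emph{Can schedule-free spectral descent reach the optimal rate with no assumption on its trajectory,\\ and what can be guaranteed for the sequence it returns?}
\end{center}

The answer depends on weight decay. The experiments of \cite{apte} find long runs unstable without decay or with decay at $Y_t$, and stable with decay at $Z_t$. The same paper proves that constant decay at $Z_t$ bounds the iterates. However, constant decay confines a polar method to a fixed ball \cite{scion}, which need not contain a stationary point. Vanishing decay has been proposed for Muon by Apte \cite{scaled} and by Pethick et al.\ \cite{soda}, who derive a $1/t$ decay toward the initialization from a convex analysis. The latter is the closest precedent for our method, which reduces to their wrapper when $\beta=1$ and the decay is toward the initialization.

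Our starting point is an identity. For one particular coefficient, decay at $Z_t$ cancels the fast iterate from the motion of $Y_t$ and leaves only a decay of the \emph{average}. An average of points from growing balls lies well inside the latest ball, so this remainder is smaller than the polar step. We obtain the following results.

\begin{itemize}[leftmargin=*]
\item With this \emph{matched} decay, SF spectral descent attains the minimax rate for every $\beta\in[0,1]$, with absolute constants and without bounded iterates or a minimizer (Theorem~\ref{thm:main}, Corollary~\ref{cor:main}).
\item With a constant learning rate and horizon-free parameters, the average gradient norm along the returned sequence is $\widetilde O(T^{-1/4})$ at every $T$. With a Lipschitz Hessian it is $\widetilde O(T^{-2/7})$ (Theorem~\ref{thm:anytime}). To our knowledge, these are the first nonconvex rates for the returned sequence of an SF spectral method.
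\item For the unmodified iteration under the assumptions of \cite{apte}, we remove the $\log T$ factor, improve the dependence on $\beta$, and bound the last returned iterate (Theorem~\ref{thm:original}).
\item For $\beta>2/3$, every constant decay, including zero, fails in the worst case (Theorem~\ref{thm:constant}). For decay of order $k/t$ we give a criterion that is exact except at its boundary (Theorem~\ref{thm:harmonic}). At $\beta=0.9$, decay at $Z_t$ succeeds for all $k>6.25$, while decay at $Y_t$ fails for all $k\le40$.
\end{itemize}

\section{Schedule-Free Spectral Optimization with Vanishing Decay}

We minimize $f:\R^{m\times n}\to\R$ and put $r=\min\{m,n\}$. Throughout, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_*$ is the nuclear norm. If $M=U\Sigma V^\top$ is a compact SVD, then $\polar(M)=UV^\top$, with $\polar(0)=0$. Starting from a deterministic $X_1=Z_1$ and $M_0=0$, we study
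\begin{equation}\label{eq:alg}
\begin{aligned}
Y_t&=\beta_tX_t+(1-\beta_t)Z_t, & G_t&=\nabla f(Y_t)+\xi_t,\\
M_t&=\mu_tM_{t-1}+(1-\mu_t)G_t, & P_t&=\polar(M_t),\\
Z_{t+1}&=Z_t-\theta_t(Z_t-A)-\eta_tP_t,\qquad & X_{t+1}&=\tfrac{t}{t+1}X_t+\tfrac1{t+1}Z_{t+1}.
\end{aligned}
\end{equation}
Here $\xi_t$ is the gradient noise and $\theta_t$ is the decay per step, written $\eta\lambda$ in \cite{apte}. The center $A=0$ gives ordinary weight decay, and $A=Z_1$ gives decay toward the initialization. The \emph{original iteration} of \cite{apte} has $\theta_t=0$, $\beta_t=\beta$, $\eta_t=\eta$, $\mu_1=0$, and $\mu_t=\mu\in[0,1)$ for $t\ge2$.

\begin{assumption}[Smoothness]\label{as:smooth}
We have $f^\star:=\inf f>-\infty$, and there is $L>0$ with $\|\nabla f(U)-\nabla f(V)\|_*\le L\|U-V\|$ for all $U,V$.
\end{assumption}

\begin{assumption}[Noise]\label{as:noise}
Conditionally on the history $\mathcal F_t$ before the $t$-th gradient, $\EE[\xi_t\mid\mathcal F_t]=0$ and $\EE[\|\xi_t\|_F^2\mid\mathcal F_t]\le\sigma^2/B$, where $B$ is the batch size.
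\end{assumption}

The hypotheses of \cite[Theorem 2.1]{apte} imply both assumptions, since Frobenius smoothness with constant $L_F$ allows $L=rL_F$. We write
\[
\Delta=f(Y_1)-f^\star,\qquad \bs=\sigma\sqrt{r/B},\qquad \G_T(U)=\frac1T\sum_{t=1}^T\EE\|\nabla f(U_t)\|_*\quad\text{for }U\in\{X,Y\}.
\]
The quantity bounded in \cite{apte} is $\G_T(Y)$.

\subsection{Spectral Descent with Matched Decay}

For $\beta\in[0,1]$, $\mu\in[0,1)$ and $\gamma>0$, set
\begin{equation}\label{eq:matched}
\beta_t=\beta,\qquad \mu_t=\mu,\qquad \theta_t=\frac{\beta}{1+(1-\beta)t},\qquad \eta_t=\frac{\gamma(t+1)}{1+(1-\beta)t}.
\end{equation}
The decay introduces no new parameter. For $\beta<1$, the learning rate warms up to the constant $\gamma/(1-\beta)$ on the time scale $1/(1-\beta)$. Thus $\gamma$ corresponds to $(1-\beta)\eta$ in \cite{apte}. These choices give
\begin{equation}\label{eq:key}
Y_{t+1}-Y_t=-\gamma P_t-\frac{\beta}{t+1}(X_t-A),
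\end{equation}
and when $A=Z_1$ the last term has norm at most $\gamma/2$ on every trajectory.

\begin{theorem}[Stationarity without bounded iterates]\label{thm:main}
Under Assumptions~\ref{as:smooth} and \ref{as:noise}, iteration \eqref{eq:alg} with parameters \eqref{eq:matched} satisfies, for every $\beta\in[0,1]$ and $T\ge1$,
\begin{equation}\label{eq:main}
\G_T(Y)\le\frac{8\Delta+12L\|Z_1-A\|^2}{\gamma T}+\frac{28L\gamma}{1-\mu}+8\bs\sqrt{1-\mu}.
\end{equation}
If $A=Z_1$, then also $\G_T(X)\le\G_T(Y)+2(1-\beta)L\gamma T$.
\end{theorem}

The three terms account for the initial point, the lag of the momentum, and the noise left after smoothing. They have the same form as for normalized momentum and Muon without averaging \cite{cm,shen}. No diameter, logarithm or factor $1/(1-\beta)$ remains. Balancing the terms gives the following rates.

\begin{corollary}[Minimax rate]\label{cor:main}
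In Theorem~\ref{thm:main}, let $A=Z_1$ and $\Delta>0$, and choose
\[
1-\mu=\min\Big\{1,\sqrt{\tfrac{L\Delta}{\bs^2T}}\Big\},\qquad \gamma=\sqrt{\tfrac{(1-\mu)\Delta}{LT}},
\]
with $\mu=0$ if $\bs=0$. Then for every $\beta\in[0,1]$,
\[
\G_T(Y)\le44\,\varepsilon_T,\qquad \varepsilon_T:=\max\Big\{\Big(\frac{L\Delta}{T}\Big)^{1/2},\Big(\frac{L\Delta\bs^2}{T}\Big)^{1/4}\Big\}.
\]
If $(1-\beta)(1-\mu)T\le1$, then $\G_T(X)\le46\,\varepsilon_T$. For $A=0$, the statement about $Y$ holds with $\Delta$ replaced throughout by $\Delta+\frac32L\|Z_1\|^2$.
\end{corollary}

\begin{remark}[Optimality]
In sufficiently high Euclidean dimension, and for $\epsilon$ below an absolute multiple of $\sqrt{L_F\Delta}$, every randomized first-order method needs $\Omega(L_F\Delta\epsilon^{-2}+L_F\Delta v\epsilon^{-4})$ queries of variance $v$ to reach expected gradient norm $\epsilon$ on all $L_F$-smooth functions with initial gap $\Delta$ \cite{carmon,arjevani}. Embed such a function $F$ as $f(W)=F(\langle W,E_1\rangle,\dots,\langle W,E_d\rangle)$, where $E_i=r^{-1/2}e_i^\top\otimes I_r$. This preserves the Frobenius constants and gives $\|\nabla f\|_*=\sqrt r\,\|\nabla F\|_2$. Hence $\varepsilon_T$ with $L=rL_F$ is optimal in this regime for wide matrices, including its dependence on $r$.
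\end{remark}

\subsection{Horizon-Free Rates and the Returned Sequence}

Corollary~\ref{cor:main} still uses $T$. We next give two configurations that do not. The second keeps the learning rate constant and lets $\beta_t$ tend to one, a design proposed on empirical grounds in \cite{amuse}. It can also use additional smoothness.

\begin{assumption}[Optional H\"older Hessian]\label{as:holder}
For $\nu\in(0,1]$, $f$ is twice differentiable and
\[
\|(\nabla^2f(U)-\nabla^2f(V))[W]\|_*\le H\|U-V\|^\nu\|W\|\quad\text{for all }U,V,W.
\]
For $\nu=0$, nothing is assumed and $H:=L$.
\end{assumption}

\begin{theorem}[Anytime stationarity]\label{thm:anytime}
Let Assumptions~\ref{as:smooth}--\ref{as:holder} hold. Take any $\eta>0$, and put
\[
p=\frac{1+\nu}{4+3\nu},\qquad \mu_t=1-t^{-2p},\qquad A=Z_1,\qquad \Gamma=\bs+L\eta+H\eta^{1+\nu}.
\]
Consider either of the following configurations.
\begin{enumerate}[label=(\roman*)]
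\item \textbf{Fixed interpolation.} Take $\nu=0$, any $\beta_t=\beta\in[0,1]$, the decay in \eqref{eq:matched}, and $\eta_t=\eta t^{1/4}/(1+(1-\beta)t)$. Let $U=Y$.
\item \textbf{Constant learning rate.} Take $\eta_t=\eta$ and, for $t\ge2$,
\[
1-\beta_t=\frac{t^{2p}-1}{t-1},\qquad 1-\theta_t=\frac{t^p-1}{(t-1)^p}.
\]
The values $\beta_1,\theta_1$ have no effect. Let $U=X$.
\end{enumerate}
Then, for an absolute constant $C$ and all $T\ge1$,
\[
\G_T(U)\le C\Big(\frac\Delta\eta+\Gamma\log(eT)\Big)T^{-p}.
\]
If $\sup_t\EE f(U_t)-f^\star\le\Phi$, then also $\G_T(U)\le C(\Phi/\eta+\Gamma)T^{-p}$.
\end{theorem}

Neither configuration needs $T$, $L$, $H$, $\Delta$ or $\sigma$. The exponent is $1/4$ under smoothness alone and $2/7$ for a Lipschitz Hessian. It is known that $X_t$ is a moving average of the points $Y_t$ \cite{morwani}. In (ii), this average has the same weights as the momentum, so $M_t$ estimates $\nabla f(X_t)$ with the first-order bias cancelled. This is implicit gradient transport \cite{arnold}. The exponent $2/7$ for normalized methods is due to Cutkosky and Mehta \cite{cm}; see \cite{jang} for methods based on linear minimization. Here the SF interpolation performs the transport itself.

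\subsection{The Original Iteration with Bounded Iterates}

Our analysis also sharpens the guarantee of \cite{apte} without changing the method. The diameter hypothesis below follows from their Assumption 2.3 with $D=D_F$.

\begin{theorem}[Stationarity of the original iteration]\label{thm:original}
Let Assumptions~\ref{as:smooth} and \ref{as:noise} hold. Suppose the original iteration satisfies $\|Z_s-Z_t\|\le D$ almost surely for all $s,t$, where $D>0$.
\begin{enumerate}[label=(\roman*)]
\item For $\beta\in[0,1)$, $\gamma=(1-\beta)\eta$ and $T\ge1$,
\[
\G_T(Y)\le\frac{8\Delta+12LD^2\log^2\frac e{1-\beta}}{\gamma T}+\frac{28L\gamma}{1-\mu}+8\bs\Big(\sqrt{1-\mu}+\frac1{(1-\mu)T}\Big).
\]
\item For $\beta\in[0,1]$ and $T\ge2\lceil2D/\eta\rceil$,
\[
\EE\|\nabla f(X_T)\|_*\le4LD\Big(1-\beta+\frac{2D}{\eta T}+\frac1{(1-\mu)T}\Big)+4\bs\big(\sqrt{1-\mu}+\mu^{T/2}\big).
\]
\end{enumerate}
\end{theorem}

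Part (i) gives $O(T^{-1/4})$ with $1-\mu=T^{-1/2}$ and $\gamma=T^{-3/4}$. Without noise it gives $O(T^{-1/2})$ with $\mu=0$ and $\gamma=T^{-1/2}$. Part (ii) gives $O(T^{-1/3})$ at the last returned iterate when $1-\beta=T^{-1/3}$ and $\eta=1-\mu=T^{-2/3}$. Without noise it gives $O(1/T)$ when $\beta=1$, $\mu=0$ and $\eta$ is fixed.

\begin{remark}[Strength of the diameter hypothesis]
The rates from part (ii) are conditional. They beat the oracle lower bounds, so with those parameters no single $D$ can serve for all smooth problems and horizons. The hypothesis does hold on some problems. For $f(w)=w^2/2$, $\sigma=\mu=0$, $\beta=1$ and $Z_1=\eta$, the sequence $Z_t/\eta$ repeats $1,0,-1,-1,0,1$, and $|f'(X_T)|=\eta/T$ whenever $3\nmid T$. In particular, the order $1/T$ is attained.
\end{remark}

\section{Necessity of Vanishing Weight Decay}

We now ask which other decay rules give a guarantee free of the diameter. In this section $Z_1=A=0$, and $\beta$ and $\eta$ are constant within a run. Given $L,\Delta>0$ and the parameters, let $\W_T$ be the supremum of $\G_T(Y)$, with exact gradients, over all $f:\R^{2\times2}\to\R$ that satisfy Assumption~\ref{as:smooth} and $f(0)-f^\star\le\Delta$. A method that never moves achieves $\sqrt{2L\Delta}$, so a lower bound of order $\sqrt{L\Delta}$ excludes any worst-case rate.

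\begin{theorem}[Constant decay fails]\label{thm:constant}
Let $\beta\in(2/3,1]$ and $T\ge2$. For every $\eta>0$, every constant decay $\theta\in[0,1]$, and all momentum parameters $\mu_t\in[0,1)$,
\[
\W_T\ge\frac1{16}\Big(\frac{3\beta-2}{8}\Big)^{5/2}\sqrt{L\Delta}.
\]
\end{theorem}

The parameters may depend on $T$, $L$ and $\Delta$. At the value $\beta=0.9$ used for language models in \cite{apte}, the diameter therefore cannot simply be deleted from their theorem. Constant decay bounds the iterates but does not restore a rate.

Next fix $\beta<1$, write $b=1/(1-\beta)$, and take $\theta_t=k/(t+k+1)$ with $k\ge0$. Matched decay is the case $k=b-1$. We allow the decay term in \eqref{eq:alg} to be $\theta_t(\zeta X_t+(1-\zeta)Z_t)$, where $\zeta=0$ means decay at $Z$ and $\zeta=\beta$ means decay at $Y$. Define
\[
J=\begin{pmatrix}-k(1-\zeta)&-k\zeta\\1&-1\end{pmatrix},\qquad K(u)=(1,\;b-1)\,J\,u^{-J}e_1,\qquad \kappa=\int_0^1|K(u)|\,du,
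\]
where $u^{-J}=\exp(-J\log u)$. The number $\kappa$ is the limiting total weight of past polar factors in $Y_{t+1}-Y_t$, relative to the weight of the current one.

\begin{theorem}[Criterion for decay of order $1/t$]\label{thm:harmonic}
There are constants $C,c,T_0>0$, depending only on $\beta,k,\zeta$, for which the following hold.
\begin{enumerate}[label=(\roman*)]
\item If $\kappa<1$, then $\G_T(Y)\le C\varepsilon_T$ under Assumptions~\ref{as:smooth} and \ref{as:noise}, in every dimension, with $\mu$ and $\gamma=(1-\beta)\eta$ as in Corollary~\ref{cor:main}.
\item If $\kappa>1$, then $\W_T\ge c\sqrt{L\Delta}$ for all $T\ge T_0$, $\eta>0$ and $\mu_t\in[0,1)$.
\item For decay at $Z$, we have $\kappa<1$ if $k>(3b-5)/4$, and $\kappa>1$ if $k<(b-3)/4$. For decay at $Y$, we have $\kappa>1$ if $b>3$ and $k\le b(b-3)^2/12$. Without decay, $\kappa=(b-1)/2$.
\end{enumerate}
\end{theorem}

As $\beta\to1$, the least sufficient strength at $Z$ is thus of order $(1-\beta)^{-1}$. At $Y$, a strength of order at least $(1-\beta)^{-3}$ is necessary. This is a worst-case counterpart of the preference for decay at $Z$ observed in \cite{apte}. The theorem also shows that no decay is needed for $\beta<2/3$, and that for fixed $\beta<1$ the warm-up in \eqref{eq:matched} affects only the constants.

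\section{Limitations}

We analyze exact polar factors and uniform averaging, without the row normalization of SF-NorMuon, and we report no experiments. Our unconditional bounds are time averages, so they control a uniformly chosen checkpoint and not necessarily the last one. The rates for $X_t$ require $\beta$ to be near one or to tend to one. The horizon-free bounds retain a logarithm unless the expected loss stays bounded. The boundary case $\kappa=1$ is not decided.

\section{Conclusion}

Matching the weight decay to the interpolation parameter gives schedule-free spectral descent the minimax stationarity rate under smoothness and bounded variance alone. A horizon-free version controls the returned sequence at a constant learning rate. For the large values of $\beta$ used in practice, constant decay cannot give such guarantees, and both the strength and the location of a vanishing decay matter. It remains to test whether the matched coefficient can replace a tuned weight decay in neural network training.

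\appendix
\section*{Technical Appendices}

The proofs are arranged in two parts.
\begin{itemize}
\item Appendix~\ref{app:upper} collects the common lemmas and proves Theorems~\ref{thm:main}--\ref{thm:original} and Corollary~\ref{cor:main}.
\item Appendix~\ref{app:lower} constructs the hard functions and proves Theorems~\ref{thm:constant} and \ref{thm:harmonic}.
\end{itemize}

\section{Convergence Analysis}\label{app:upper}

By translation we may take $A=0$. We write $g_t=\nabla f(Y_t)$. Since $\|P_t\|\le1$, each iterate is bounded by a deterministic function of $t$, so all expectations below are finite.

\subsection{Common identities and estimates}

We use three standard inequalities:
\begin{gather}
f(V)\le f(U)+\langle\nabla f(U),V-U\rangle+\tfrac L2\|V-U\|^2,\label{eq:descent}\\
\|\nabla f(U)\|_*^2\le2L(f(U)-f^\star),\label{eq:self}\\
\langle h,P_t\rangle\ge\|h\|_*-2\|h-M_t\|_*\quad\text{for every matrix }h.\label{eq:align}
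\end{gather}
The first follows by integrating the gradient along a segment. The second follows from the first by stepping a distance $\|\nabla f(U)\|_*/L$ along $-\polar(\nabla f(U))$. The third, also used in \cite{apte}, follows from $\langle M_t,P_t\rangle=\|M_t\|_*$ and $\|P_t\|\le1$.

The next lemma adds a drift term to the momentum tracking argument of \cite{cm}.

\begin{lemma}[Descent under a dominated drift]\label{lem:drift}
Let Assumptions~\ref{as:smooth} and \ref{as:noise} hold and let $\mu_t=\mu\in[0,1)$. Suppose that almost surely
\[
Y_{t+1}-Y_t=-\gamma P_t+d_t,\qquad\|d_t\|\le\kappa_0\gamma+\rho_t,
\]
where $\kappa_0\in[0,1)$ and the $\rho_t\ge0$ are deterministic with $\sum_t\rho_t\le E$. Then
\[
\G_T(Y)\le\frac{2\mathcal B}{1-\kappa_0},\qquad \mathcal B:=\frac{2\Delta+3LE^2}{\gamma T}+\frac{7L\gamma}{1-\mu}+2\bs\sqrt{1-\mu}.
\]
If instead $\mu_1=0$, the same holds after adding $2\bs/((1-\mu)T)$ to $\mathcal B$.
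\end{lemma}

\begin{proof}
Put $\alpha=1-\mu$, $\phi_t=\EE f(Y_t)-f^\star$, $a_t=\EE\|g_t\|_*$ and $e_t=\EE\|M_t-g_t\|_*$. Each step has norm at most $2\gamma+\rho_t$, so \eqref{eq:descent} and \eqref{eq:align} give
\begin{equation}\label{eq:onestep}
\phi_{t+1}+(1-\kappa_0)\gamma a_t\le\phi_t+\rho_ta_t+2\gamma e_t+4L\gamma^2+L\rho_t^2.
\end{equation}
Unrolling the momentum,
\begin{equation}\label{eq:unroll}
M_t-g_t=-\mu^tg_1+\sum_{s<t}\mu^{t-s}(g_s-g_{s+1})+\alpha\sum_{s\le t}\mu^{t-s}\xi_s.
\end{equation}
The $\xi_s$ are orthogonal in mean square and $\|\cdot\|_*\le\sqrt r\|\cdot\|_F$. Hence the last term has expected nuclear norm at most $\bs\sqrt\alpha$. Since $\sum_{j=1}^T\mu^j\le\min\{T,1/\alpha\}\le\sqrt{T/\alpha}$,
\[
\sum_{t\le T}e_t\le(\|g_1\|_*+LE)\sqrt{T/\alpha}+2L\gamma T\mu/\alpha+T\bs\sqrt\alpha.
\]
By Young's inequality and \eqref{eq:self},
\[
2\gamma\|g_1\|_*\sqrt{T/\alpha}\le\Delta+2L\gamma^2T/\alpha,\qquad 2\gamma LE\sqrt{T/\alpha}\le LE^2+L\gamma^2T/\alpha.
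\]
Let $\Phi=\max_{t\le T}\phi_t$. By \eqref{eq:self} and Jensen's inequality, $\sum_{t\le T}\rho_ta_t\le E\sqrt{2L\Phi}\le\Phi/2+LE^2$. Sum \eqref{eq:onestep}, using $\sum\rho_t^2\le E^2$ and $3+4\mu+4\alpha=7$. For every $0\le\tau\le T$ we obtain
\[
\phi_{\tau+1}+(1-\kappa_0)\gamma\sum_{t\le\tau}a_t\le\gamma T\mathcal B+\Phi/2.
\]
Maximizing over $\tau<T$ gives $\Phi\le2\gamma T\mathcal B$, and $\tau=T$ then gives the claim. If $\mu_1=0$, the term $-\mu^tg_1$ in \eqref{eq:unroll} becomes $\mu^t\xi_1$, which contributes at most $\bs/\alpha$ to $\sum e_t$.
\end{proof}

\begin{lemma}[Matched decay]\label{lem:matched}
Let $\beta_t=\beta\in[0,1]$, let $\theta_t$ be as in \eqref{eq:matched}, and let $\eta_t=R_t/(1+(1-\beta)t)$ with $0=R_0\le R_1\le R_2\le\cdots$. Then
\[
Y_{t+1}-Y_t=-\frac{R_tP_t+\beta X_t}{t+1},\qquad \frac{\beta\|X_t\|}{t+1}\le\frac1{t(t+1)}\sum_{s<t}R_s+\rho_t,
\]
where the $\rho_t\ge0$ are deterministic and $\sum_t\rho_t\le\|Z_1\|$.
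\end{lemma}

\begin{proof}
The updates give
\begin{align}
(t+1)Y_{t+1}&=\beta tX_t+(1+(1-\beta)t)Z_{t+1},\notag\\
(1+(1-\beta)t)Z_{t+1}&=(1-\beta)(t+1)Z_t-R_tP_t.\label{eq:Zrec}
\end{align}
Substitute the second equation into the first and subtract $(t+1)Y_t$ to get the identity.

Let $z_t=\prod_{s<t}(1-\theta_s)$ and $\bar z_t=t^{-1}\sum_{s\le t}z_s$. Since $\theta_t\in[0,1]$ and $\beta\eta_t=\theta_tR_t$, induction gives $\beta\|Z_t\|\le R_{t-1}+\beta z_t\|Z_1\|$. Averaging proves the inequality with $\rho_t=\beta\bar z_t\|Z_1\|/(t+1)$.

Finally, apply the identity to the scalar recursion that starts at $1$ and has all $P_t=0$. It shows that the nonnegative sequence $\beta\bar z_t+(1-\beta)z_t$ starts at $1$ and decreases by $\beta\bar z_t/(t+1)$ at step $t$. These decrements sum to at most $1$.
\end{proof}

\begin{lemma}[Polynomial recursion]\label{lem:rec}
Let $a\in[0,1]$, $q\in[0,1)$ and $c\ge0$. If $u_1\le c$ and $u_t\le(1-t^{-a})u_{t-1}+ct^{-a-q}$ for $t\ge2$, then $u_t\le ct^{-q}/(1-q)$ for all $t$.
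\end{lemma}

\begin{proof}
We have $(t/(t-1))^q\le1+q/(t-1)$ and $(1-t^{-a})/(t-1)\le1/t\le t^{-a}$. By induction,
\[
t^qu_t\le\frac c{1-q}\big(1-t^{-a}+qt^{-a}\big)+ct^{-a}=\frac c{1-q}.\qedhere
\]
\end{proof}

\subsection{Analysis of matched decay}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use Lemma~\ref{lem:matched} with $R_t=\gamma(t+1)$ for $t\ge1$. This gives \eqref{eq:key}, and $\sum_{s<t}R_s\le\gamma t(t+1)/2$. Lemma~\ref{lem:drift} therefore applies with $\kappa_0=1/2$ and $E=\|Z_1-A\|$, which proves \eqref{eq:main}.

If $Z_1=A=0$, induction in \eqref{eq:Zrec} gives $\|Z_t\|\le\gamma t$. Hence $\|Y_t-X_t\|=(1-\beta)\|Z_t-X_t\|\le2(1-\beta)\gamma T$ for $t\le T$. Smoothness gives the bound for $X$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The stated choices satisfy $\Delta/(\gamma T)=L\gamma/(1-\mu)=\varepsilon_T$ and $\bs\sqrt{1-\mu}\le\varepsilon_T$. Thus \eqref{eq:main} is at most $(8+28+8)\varepsilon_T$. If $(1-\beta)(1-\mu)T\le1$, then $2(1-\beta)L\gamma T\le2\varepsilon_T$. For $A=0$, the first numerator in \eqref{eq:main} is $8(\Delta+\frac32L\|Z_1\|^2)$, and the same calculation applies.
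\end{proof}

\subsection{Horizon-free analysis}

\begin{proof}[Proof of Theorem~\ref{thm:anytime}]
Here $Z_1=A=0$ and $p\in[1/4,2/7]$. The letter $C$ denotes absolute constants. Put $h_t=\nabla f(U_t)$ and $\gamma_t=\eta t^p/(t+1)$.

\emph{Step 1: the form of the increments.} We claim that
\begin{equation}\label{eq:Uinc}
U_{t+1}-U_t=-\gamma_t(Q_t+V_t),\qquad\|Q_t\|\le1,\quad\|V_t\|\le4/5.
\end{equation}
Note that $t^{-1}\sum_{s<t}s^p\le t^p/(1+p)\le\frac45t^p$. In (i), the claim follows from Lemma~\ref{lem:matched} with $R_t=\eta t^p$ and $Q_t=P_t$. In (ii), define $Q_t=-Z_{t+1}/(\eta t^p)$. The choice of $\theta_t$ gives
\begin{equation}\label{eq:Q}
Q_1=P_1,\qquad Q_t=(1-t^{-p})Q_{t-1}+t^{-p}P_t.
\end{equation}
So $\|Q_t\|\le1$, and averaging gives $\|X_t\|\le\frac45\eta t^p$. Since $X_{t+1}-X_t=(Z_{t+1}-X_t)/(t+1)$, the claim holds with $V_t=X_t/(\eta t^p)$. In both cases $\|U_t-U_{t-1}\|\le2\eta t^{p-1}$ for $t\ge2$.

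\emph{Step 2: momentum error.} Define the noiseless buffer by $\bar M_1=g_1=h_1$ and $\bar M_t=\mu_t\bar M_{t-1}+(1-\mu_t)g_t$. The quantity $v_t=\EE\|M_t-\bar M_t\|_F^2$ satisfies $v_1\le\sigma^2/B$ and $v_t\le(1-t^{-2p})v_{t-1}+t^{-4p}\sigma^2/B$. Lemma~\ref{lem:rec} with $a=q=2p$ gives $\EE\|M_t-\bar M_t\|_*\le2\bs t^{-p}$.

Next let $u_t=\|\bar M_t-h_t\|_*$, so that $u_1=0$. In (i), where $p-1=-3p$, smoothness gives $u_t\le\mu_tu_{t-1}+2L\eta t^{-3p}$.

In (ii), the identity $Z_t-X_t=(t-1)(X_t-X_{t-1})$ and the choice of $\beta_t$ give
\[
Y_t-X_{t-1}=t^{2p}(X_t-X_{t-1}),\qquad\text{that is,}\qquad X_t=\mu_tX_{t-1}+(1-\mu_t)Y_t.
\]
Let $\alpha=t^{-2p}$ and $d=\|Y_t-X_{t-1}\|\le2\eta t^{3p-1}$. For $\nu>0$, expand $\nabla f(X_{t-1})$ and $\nabla f(Y_t)$ around $X_t$. The linear terms cancel in their weighted sum, so
\[
\|\mu_th_{t-1}+(1-\mu_t)g_t-h_t\|_*\le H\big[(1-\alpha)\alpha^{1+\nu}+\alpha(1-\alpha)^{1+\nu}\big]d^{1+\nu}\le2H\alpha d^{1+\nu}.
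\]
For $\nu=0$ the same bound follows directly from smoothness. Since $(1-3p)(1+\nu)=p$, we get $u_t\le\mu_tu_{t-1}+8H\eta^{1+\nu}t^{-3p}$.

In both cases, Lemma~\ref{lem:rec} with $a=2p$ and $q=p$ now yields
\begin{equation}\label{eq:track}
\EE\|M_t-h_t\|_*\le C\Gamma t^{-p}.
\end{equation}

\emph{Step 3: alignment.} Let $w_t=\EE[\|h_t\|_*-\langle h_t,Q_t\rangle]$. In (i), \eqref{eq:align} and \eqref{eq:track} give $w_t\le C\Gamma t^{-p}$. In (ii), they give $w_1\le C\Gamma$, and \eqref{eq:Q} gives
\[
w_t\le(1-t^{-p})w_{t-1}+2\EE\|h_t-h_{t-1}\|_*+2t^{-p}\EE\|h_t-M_t\|_*\le(1-t^{-p})w_{t-1}+C\Gamma t^{-2p}.
\]
Here we used $\|h_t-h_{t-1}\|_*\le2L\eta t^{p-1}$ and $p\le1/3$. Lemma~\ref{lem:rec} with $a=q=p$ again gives $w_t\le C\Gamma t^{-p}$.

\emph{Step 4: summation.} Put $\phi_t=\EE f(U_t)-f^\star$. By \eqref{eq:descent} and \eqref{eq:Uinc},
\[
\phi_{t+1}\le\phi_t-\tfrac15\gamma_t\EE\|h_t\|_*+\gamma_t(w_t+2L\gamma_t)\le\phi_t-\tfrac15\gamma_t\EE\|h_t\|_*+C\Gamma\gamma_tt^{-p}.
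\]
Since $\gamma_tt^{-p}=\eta/(t+1)$, this shows that $\Phi_T:=\max_{t\le T}\phi_t\le\Delta+C\eta\Gamma\log T$. The sequence $\gamma_t$ decreases and $\phi_t\ge0$, so summation by parts gives
\[
\sum_{t\le T}\frac{\phi_t-\phi_{t+1}}{\gamma_t}\le\frac{\Phi_T}{\gamma_T}\le\frac{2\Phi_TT^{1-p}}\eta.
\]
Divide the descent inequality by $\gamma_t$ and sum. This gives $\G_T(U)\le C(\Phi_T/\eta+\Gamma)T^{-p}$, which implies both claims.
\end{proof}

\subsection{Analysis of the original iteration}

\begin{proof}[Proof of Theorem~\ref{thm:original}]
Uniform averaging always satisfies
\begin{equation}\label{eq:avg}
X_{t+1}-X_t=\frac{Z_{t+1}-X_t}{t+1}=\frac1{t(t+1)}\sum_{s\le t}s\,(Z_{s+1}-Z_s).
\end{equation}

(i) We have $Y_{t+1}-Y_t=-\gamma P_t+d_t$ with $d_t=\beta(X_{t+1}-X_t)$. By \eqref{eq:avg}, $\|d_t\|\le\min\{\eta/2,D/(t+1)\}$. Let $\rho_t$ be the positive part of this minimum minus $\gamma/2$. It vanishes once $t+1\ge2D/\gamma$, so
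\[
\sum_t\rho_t\le\int_0^{2D/\gamma}\min\{\eta/2,D/u\}\,du=D\log\frac e{1-\beta}.
\]
Apply Lemma~\ref{lem:drift} with $\kappa_0=1/2$ and $\mu_1=0$.

(ii) Let $h=\nabla f(X_T)$, $N=\lceil2D/\eta\rceil$ and $I=\{T-N,\dots,T-1\}$. On every trajectory,
\[
\sum_{t\in I}\langle h,P_t\rangle=\eta^{-1}\langle h,Z_{T-N}-Z_T\rangle\le\tfrac N2\|h\|_*.
\]
With \eqref{eq:align}, this gives $\|h\|_*\le\frac4N\sum_{t\in I}\|h-M_t\|_*$.

Write $M_t=\sum_{s\le t}\omega_{t,s}(g_s+\xi_s)$, where $\omega_{t,1}=\mu^{t-1}$ and $\omega_{t,s}=(1-\mu)\mu^{t-s}$ for $s\ge2$. These weights sum to one, and $\sum_s\omega_{t,s}(t-s)\le\mu/(1-\mu)$. As in Lemma~\ref{lem:drift}, the noise part has expected nuclear norm at most $\bs(\sqrt{1-\mu}+\mu^t)$.

The point $X_T$ is a convex combination of $X_s$, with weight $s/T$, and later fast iterates. Hence $\|X_T-X_s\|\le D(T-s)/T$. Also $\|X_s-Y_s\|\le(1-\beta)D$. For $t\in I$, therefore,
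\[
\Big\|h-\sum_s\omega_{t,s}g_s\Big\|_*\le LD\Big(1-\beta+\frac{N+\mu/(1-\mu)}T\Big).
\]
The result follows from $t\ge T/2$ and $N\le2D/\eta+1$.
\end{proof}

\section{Analysis of Other Decay Rules}\label{app:lower}

All hard functions below depend only on the diagonal entries of $W$. The iterates are then diagonal, and the polar factor takes the sign of each diagonal entry of the momentum. When $f(W)=F(W_{11})$, we write $x_t,y_t,z_t$ for the first entries of the iterates, and $p_t$ for the first entry of $-P_t$. Let $y_t^+$ be the value of $y_t$ when every $p_s$ equals $1$. The run follows $y_t^+$ as long as all observed derivatives are negative, whatever the momentum parameters.

\subsection{Slow trajectories}

\begin{lemma}\label{lem:slow}
If $y_t^+$ lies in an interval $I$ of length $\ell>0$ for all $T/2\le t\le T$, then $\W_T\ge\frac14\min\{\Delta/\ell,\sqrt{L\Delta}\}$.
\end{lemma}

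\begin{proof}
Let $a=\frac12\min\{\Delta/\ell,\sqrt{L\Delta}\}$ and $F'(y)=-a\exp(-L\operatorname{dist}(y,I)/a)$. This derivative is negative and $L$-Lipschitz, and $\int|F'|=a\ell+2a^2/L\le\Delta$. The run follows $y_t^+$, and $|F'(y_t^+)|=a$ on at least half of the steps.
\end{proof}

\subsection{Constant decay}

\begin{proof}[Proof of Theorem~\ref{thm:constant}]
Put $\delta=(3\beta-2)/8$, $\tau=\min\{T,1/\theta\}$ and $\ell=2\eta\tau^2/T$, with $\tau=T$ if $\theta=0$. We give one function that is hard when $\ell$ is small and another that is hard when $\ell$ is large.

\emph{Slow progress.} If all $p_s=1$, then $z_t=\eta\sum_{j=0}^{t-2}(1-\theta)^j$. So $z_t$, $x_t$ and $y_t^+$ are nondecreasing. If $\tau=T$, then $y_t^+\in[0,\eta T]$ for $t\le T$. Otherwise, for $t\ge T/2$,
\[
0\le\eta/\theta-y_t^+\le\eta/\theta-x_t\le\eta/(\theta^2t)\le\ell.
\]
In both cases Lemma~\ref{lem:slow} gives
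\begin{equation}\label{eq:slow}
\W_T\ge\tfrac14\min\{\Delta/\ell,\sqrt{L\Delta}\}.
\end{equation}

\emph{Overshoot.} Let $N=\max\{1,\lfloor\delta\tau/2\rfloor\}$. For small $a>0$ define
\[
F'(y)=\begin{cases}-a\exp(-L(y_N^+-y)/a),&y\le y_N^+,\\ L(y-y_N^+)-a,&y\ge y_N^+.\end{cases}
\]
This derivative is $L$-Lipschitz, and $F(0)-\inf F\le3a^2/(2L)\le\Delta$. The run has $y_s=y_s^+$ and $p_s=1$ for $s\le N$.

Suppose first that $\delta\tau\ge2$, so that $\delta\tau/4\le N\le\delta\tau/2$. Since $|z_s|\le\eta s$, we have $|z_{s+1}-z_s-\eta p_s|\le\eta\theta s$. By \eqref{eq:avg},
\[
\frac{y_{t+1}-y_t}\eta\ge(1-\beta)p_t+\frac\beta{t(t+1)}\sum_{s\le t}sp_s-\theta t.
\]
For $N\le t\le(1+\delta)N$ we have $\theta t\le\delta$. Whatever the signs after time $N$,
\[
\frac1{t(t+1)}\sum_{s\le t}sp_s\ge\frac{N(N+1)}{t(t+1)}-\frac12\ge\frac12-2\delta.
\]
Because $3\beta/2-1=4\delta$, it follows that $y_{t+1}-y_t\ge\delta\eta$ on this range. Thus $y_{N+j}-y_N\ge\delta\eta j$ for $1\le j\le\lfloor\delta N\rfloor+1$, and these indices satisfy $N+j\le3N\le T$. Summing the derivatives and letting $a\to0$,
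\[
T\,\W_T\ge L\delta\eta(\delta N)^2/2\ge L\delta^5\eta\tau^2/32.
\]
If $\delta\tau<2$, then $N=1$ and $y_2-y_1=(1-\beta/2)\eta\ge\eta/2$. This gives $T\W_T\ge L\eta/2\ge L\delta^2\eta\tau^2/8$. In both cases $\W_T\ge\delta^5L\ell/64$.

If the minimum in \eqref{eq:slow} is $\sqrt{L\Delta}$, the theorem follows at once. Otherwise, multiplying the two lower bounds gives $\W_T^2\ge\delta^5L\Delta/256$.
\end{proof}

\subsection{Decay of order $1/t$}

In this subsection $\gamma=(1-\beta)\eta$, and constants depend only on $\beta,k,\zeta$.

\begin{lemma}[Kernel representation]\label{lem:kernel}
The function $K$ is bounded and continuous on $(0,1]$. For any sequence with $\|P_s\|\le1$,
\begin{equation}\label{eq:kernel}
Y_{t+1}-Y_t=-\gamma\Big(P_t+\frac1t\sum_{s<t}K(s/t)P_s+O\Big(\frac{\log(et)}t\Big)\Big),
\end{equation}
where the error is in the spectral norm. For $\operatorname{Re}z>0$,
\begin{equation}\label{eq:mellin}
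\Lambda(z):=1+\int_0^1K(u)u^{z-1}\,du=\frac{z(z+b)}{z(z+1)+k(1+(1-\zeta)z)}.
\end{equation}
\end{lemma}

\begin{proof}
The matrix $J$ has negative trace and determinant $k\ge0$. Its eigenvalues therefore have negative real part, apart from a simple zero when $k=0$. So $e^{wJ}$ is bounded for $w\ge0$, and $K$ is bounded and continuous. Moreover, these matrices are nonexpansive in the norm $v\mapsto\sup_{w\ge0}\|e^{wJ}v\|_2$ on $\R^2$.

The pair $v_t=(Z_t,X_t)^\top$ satisfies $v_1=0$ and
\[
v_{t+1}=S_tv_t-\eta\Big(e_1+\frac{e_2}{t+1}\Big)P_t,\qquad S_t=I+\frac Jt+O(t^{-2})=\Big(\frac{t+1}t\Big)^J+O(t^{-2}),
\]
where $S_t$ is a $2\times2$ matrix of scalars. The leading factors are nonexpansive, and the errors after time $s$ sum to $O(1/s)$. Hence $S_{t-1}\cdots S_{s+1}=(t/s)^J+O(1/s)$ uniformly in $t>s$, and
\[
v_t=-\eta\sum_{s<t}\big((t/s)^Je_1+O(1/s)\big)P_s.
\]
Substituting into $Y_{t+1}-Y_t=(1-\beta)(1,\,b-1)(v_{t+1}-v_t)$ gives \eqref{eq:kernel}.

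Finally, $\int_0^1u^{-J}u^{z-1}du=(zI-J)^{-1}$. Thus $\Lambda(z)=z(1,\,b-1)(zI-J)^{-1}e_1$, and $(zI-J)^{-1}e_1=(z+1,1)^\top/\det(zI-J)$. This is \eqref{eq:mellin}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:harmonic}(i)]
The Riemann sums $t^{-1}\sum_{s<t}|K(s/t)|$ converge to $\kappa$. By \eqref{eq:kernel}, the drift has norm $O(\gamma)$ at every step, and at most $(1+\kappa)\gamma/2$ after a constant number of steps. Apply Lemma~\ref{lem:drift} with $\kappa_0=(1+\kappa)/2$ and $E=O(\gamma)$. The term $LE^2/(\gamma T)$ is $O(L\gamma)$, so the calculation for Corollary~\ref{cor:main} gives $\G_T(Y)=O(\varepsilon_T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:harmonic}(ii)]
We use very small gradients to align the past signs with $K$, and then place a steep slope in front of the iterate. The second diagonal entry keeps this slope away from the earlier path. Write $Y_t=\diag(y_t,y_t')$ and $-P_t=\diag(p_t,p_t')$.

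\emph{The path.} Let $N=\lfloor T/2\rfloor$ and $s_0=\lceil\sqrt N\rceil$. Prescribe $p_s'=1$ for $s\le N$ and $p_s=1$ for $s\le s_0$. For $s_0<s\le N$, choose $p_s\in\{\pm1\}$ with $p_sK(s/N)=|K(s/N)|$. There are constants $C_1,\epsilon_0>0$ and $\delta\in(0,1/2)$ such that, for all large $N$ and all choices of the later signs:
\begin{enumerate}[label=(\alph*)]
\item each coordinate moves by at most $C_1\gamma$ per step;
\item $y_{t+1}-y_t\ge\epsilon_0\gamma$ whenever $|t-N|\le\delta N$;
\item each $y_t'$ with $s_0<t\le N$ exceeds all earlier values, and $y_t'\le y_N'-2\ell$ for $t\le(1-\delta)N$, where $\ell=\delta\Lambda(1)\gamma N/4$.
\end{enumerate}
Property (a) follows from \eqref{eq:kernel} and holds for every sign sequence. For (b), recall that $K$ is bounded, and uniformly continuous away from zero. Hence $t^{-1}\sum_{s<t}K(s/t)p_s\to\kappa$ as $N\to\infty$ and $t/N\to1$, uniformly over the later signs. Since $p_t\ge-1$, we may take $\epsilon_0=(\kappa-1)/2$ and $\delta$ small. For (c), note that $y_t'=y_t^+$ for $t\le N$. The increments of the fixed sequence $y_t^+/\gamma$ converge to $\Lambda(1)>0$, which gives both assertions.

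\emph{The function.} Assign the gradient $(-1,-1)$ to the points $Y_t$ with $t\le s_0$. By (c), each $Y_t$ with $s_0<t\le N$ differs from all earlier points. Since $\mu_t<1$, we can assign to it the gradient that makes $M_t=-\diag(p_t,1)$. Choose $\chi\in C_c^\infty(\R^2)$ with these gradients at these finitely many points.

Fix a smooth $\psi$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\psi'>0$ on $(0,1)$. Define $f(W)=F(W_{11},W_{22})$ by
\[
F(y,y')=a\chi(y,y')+c_0L\ell^2\,\psi\Big(\frac{y-y_N}\ell\Big)\psi\Big(\frac{y'-y_N'}\ell+2\Big).
\]
The second term is nonnegative. By (b) and (c), it vanishes together with its gradient at $Y_1,\dots,Y_N$. For a small absolute constant $c_0$ and all sufficiently small $a>0$, the function $f$ is therefore $L$-smooth, with $f(0)-f^\star\le2a\|\chi\|_\infty\le\Delta$. Scaling gradients by $a$ does not change the signs of the momentum, so the run on $f$ has the prescribed signs up to time $N$.

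\emph{The bound.} Let $j_0=\min\{\delta N,\ell/(2C_1\gamma)\}$, which is a constant multiple of $N$. Consider the integers $j\in[j_0/2,j_0]$; they satisfy $N+j\le T$. By (a), the second $\psi$ factor equals $1$ at $Y_{N+j}$. By (a) and (b), the argument of the first lies in $[\epsilon_0\gamma j_0/(2\ell),1/2]$, a fixed compact subinterval of $(0,1)$. So the second term of $F$ has gradient of order $L\ell$ on a constant fraction of the steps. Letting $a\to0$ gives $\W_T\ge c_1L\gamma T$ for a constant $c_1>0$.

On the other hand, (a) and Lemma~\ref{lem:slow} give $\W_T\ge\frac14\min\{\Delta/(2C_1\gamma T),\sqrt{L\Delta}\}$. Combining the two bounds as in Theorem~\ref{thm:constant} yields $\W_T\ge c\sqrt{L\Delta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:harmonic}(iii)]
By \eqref{eq:mellin}, $\kappa\ge|\Lambda(z)-1|$ whenever $\operatorname{Re}z=1$.

\emph{Decay at $Z$.} Here $u^{-J}e_1=(u^k,q(u))^\top$, where $q(u)=(u-u^k)/(k-1)$, or $q(u)=u\log(1/u)$ if $k=1$. We have $q\ge0$ and $\int_0^1q=1/(2(k+1))$. Therefore
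\[
K(u)=(b-1-k)u^k-(b-1)q(u),\qquad \kappa\le\frac{|b-1-k|+(b-1)/2}{k+1}.
\]
The last expression is below $1$ when $k>(3b-5)/4$. Conversely, $\kappa\ge\Lambda(1)-1=\frac{b+1}{2(k+1)}-1$, which exceeds $1$ when $k<(b-3)/4$. For $k=0$ we get $K(u)=(b-1)u$ and $\kappa=(b-1)/2$.

\emph{Decay at $Y$.} Here $1/\Lambda(z)=\frac{z+1}{z+b}+\frac k{bz}$. The inequality $|\Lambda(z)-1|>1$ is equivalent to $\operatorname{Re}(1/\Lambda(z))<1/2$. Let $b>3$ and $k\le b(b-3)^2/12$, and take $z=1+i\omega$ with $\omega^2=(b+1)(b-3)/2$. Then
\[
\operatorname{Re}\frac1{\Lambda(z)}=\frac{b+1}{3b-1}+\frac k{b(1+\omega^2)}\le\frac12-\frac{b-3}{2(3b-1)}+\frac{b-3}{6(b+1)}<\frac12.
\]
Hence $\kappa>1$.
\end{proof}

\end{document}
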